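# ON THE LOCALITY OF MULTILEVEL SCHWARZ METHODS FOR PLANE PROBLEMS WITH ARBITRARY CONTRAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear finite elements for diffusion problems on conforming, shape regular triangulations of a plane polygon with $N$ nodes. The mesh may be refined locally any number of times. The coefficient has bounded anisotropy, but its contrast and geometry are arbitrary. For $0<\varepsilon\le 1/2$ we construct a basis with $O(\log N)$ levels whose additive Schwarz operator differs from the identity by at most $\varepsilon$ in the energy norm. Each node lies in $O(\log^3N\,\log^2(N/\varepsilon))$ supports on each level, and the constants do not depend on the contrast. After a set-up of $O(N^4)$ arithmetic operations, a nodal load can therefore be changed, or a nodal value of an $\varepsilon$-accurate solution read off, in polylogarithmic time. The same holds for every planar resistor network. We also show that the result is false in three dimensions.

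*Key words and phrases:* Schwarz methods, local refinement, high contrast, sparse approximate inverses, discrete Green's functions, planar graphs.

## 1. Introduction

We study the finite element equations for the problem

$$(1)\qquad -\operatorname{div}(a\nabla u)=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad a\nabla u\cdot \vec n=0\ \text{ on }\partial\Omega\setminus\Gamma_D,$$

where $\Omega$ is a bounded, connected polygon in $R^2$. The matrix $a(x)$ is symmetric and measurable, and

$$(2)\qquad \alpha(x)|\xi|^2\le \xi^Ta(x)\xi\le\sigma_0\,\alpha(x)|\xi|^2,\qquad\forall \xi\in R^2 .$$

Here $\alpha$ is any positive integrable function. The contrast $\sup\alpha/\inf\alpha$ is not restricted.

Let $V^h$ be the space of continuous, piecewise linear functions which vanish on $\Gamma_D$, a nonempty union of boundary edges. The triangulation is conforming and shape regular and has $N$ nodes. It may come from any number of local refinements. With $a(u,v)=\int_\Omega a\nabla u\cdot\nabla v\,dx$, the discrete problem is

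$$(3)\qquad a(u_h,v_h)=f(v_h),\qquad\forall v_h\in V^h .$$

The multilevel diagonal scaling method of Zhang [21] splits $V^h$ into one-dimensional subspaces and adds the Galerkin projections onto them. The sum $P$ has a bounded condition number, and each point meets only a bounded number of supports on each level. Bornemann and Yserentant [4] proved optimality for partial refinement. Cheng [5] weakened their conditions on the refined subregions, partly in order to treat singularities caused by the coefficient. He still assumed that the coefficient varies moderately.

We ask whether a splitting can be both stable and local when this assumption is dropped. We also ask for the strongest kind of stability, namely $\|I-P\|_a\le\varepsilon$ for a very small $\varepsilon$. No iteration is then needed, and a local change of the data requires only local work.

Our main result, Theorem 1, gives such a splitting in which each node belongs to at most

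$$(4)\qquad C\log^4N\,\log^2(N/\varepsilon)$$

supports altogether. The constant depends only on $\sigma_0$ and the shape regularity. In matrix terms, the inverse of the stiffness matrix equals $\Phi\Phi^T$ up to a factor $1\pm\varepsilon$, where $\Phi$ is triangular and (4) bounds the number of nonzero entries in each of its rows. Theorem 2 shows that this is special to the plane. In three dimensions, $cN^{1/3}/\log N$ entries in a row can be necessary for $\varepsilon=1/N$, even on a uniform mesh with a scalar coefficient of polynomial contrast.

The closest earlier results are those of Owhadi [17] and of Schäfer, Sullivan and Owhadi [19]; see also Målqvist and Peterseim [15]. They show that a multilevel basis which is orthogonalized in energy decays exponentially, and [19] derives sparse Cholesky factors of the inverse. Their constants depend on the contrast. We use the same kind of basis, and the second power of $\log(1/\varepsilon)$ in (4) is the one that they obtain for bounded contrast.

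Bounds which do not involve the contrast are known under geometric conditions on the coefficient [8], [10], [18]. They are also known after enrichment by local eigenfunctions, whose number depends on the coefficient [6]. Low-rank approximation in a norm adapted to the coefficient is studied in [2].

For arbitrary planar networks, nested dissection [14] gives an exact factor $\Phi$ with $O(\sqrt N)$ entries in each row. Graph sparsification gives factorizations and sketches of nearly linear size [11], [13], but their size grows like a power of $1/\varepsilon$. Local changes are treated in [16] under assumptions on numerical ranks, and in [9] at a cost of about $\sqrt N/\varepsilon^2$ per change of an edge. To our knowledge, no bound like (4) was available for general coefficients.

Our coarse nodes are not chosen geometrically. Whenever two nodes are strongly coupled, we join them by a random path derived from the Green's function. In the plane many of these paths must meet. The main new estimate, Lemma 2, shows that there is then a single node at which a Dirichlet condition weakens many of the couplings at once. Such nodes can be selected greedily. This selection takes polynomial time, and we do not claim that the set-up is fast.

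In Section 2, we describe the class of methods and state our assumption. In Section 3, we prove some lemmas on discrete Green's functions and describe the coarsening procedure. In Section 4, we prove the main result, together with a multiplicative variant and some consequences. In Section 5, we give the three-dimensional counterexample.

## 2. General multilevel diagonal scaling methods

We identify a finite element function with its values on the set $\mathcal N$ of nodes, where $|\mathcal N|=N\ge2$. The space $V^h$ consists of the functions which vanish on a nonempty proper subset $\mathcal D$. The other nodes are called free. The form is assembled from symmetric element forms, $a=\sum_Ka_K$, and $a_K$ involves only the nodes of a set $\mathcal N_K$. We put

$$[u]_K^2=\min_{t\in R}\sum_{x\in\mathcal N_K}(u(x)-t)^2 .$$

The *incidence graph* has the nodes and the elements as vertices, and joins each $K$ to the members of $\mathcal N_K$.

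**Assumption 1.** *There are numbers $r\ge2$ and $\sigma\ge1$ such that*

(1) *There are at most $3N$ elements, and each has at most $r$ nodes.*

(2) *The incidence graph is connected and planar.*

(3) *For each $K$ there is a number $\alpha_K>0$ with $\alpha_K[u]_K^2\le a_K(u,u)\le\sigma\alpha_K[u]_K^2$ for all $u$.*

No relation between the numbers $\alpha_K$ is required.

**Examples.** Problem (3) satisfies Assumption 1 with $r=3$. The incidence graph is drawn by joining the barycenter of each triangle to its vertices. Since $\nabla u$ is constant on $K$, we can take for $\alpha_K$ a fixed multiple of the mean of $\alpha$ over $K$. Then $\sigma$ depends only on $\sigma_0$ and the shape regularity.

Lagrange elements of any fixed degree are covered if $\alpha$ varies by a bounded factor inside each element. A connected planar resistor network is covered with $r=2$ and $\sigma=1$, by taking its edges as elements.

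Let $\{\phi_i\}$ be a family of nonzero functions in $V^h$, divided into $k$ levels. The support of $\phi_i$ is the set of nodes where it does not vanish. The family has *covering constant* $N_c$ if each node lies in at most $N_c$ supports on each level. We define

$$P_iu=\frac{a(u,\phi_i)}{a(\phi_i,\phi_i)}\,\phi_i,\qquad P=\sum_iP_i .$$

**Algorithm 1.** *Compute the numbers $f(\phi_i)/a(\phi_i,\phi_i)$, and approximate $u_h$ by*

$$Pu_h=\sum_i\frac{f(\phi_i)}{a(\phi_i,\phi_i)}\,\phi_i .$$

Let $A$ be the stiffness matrix, let $\Phi$ have the columns $\phi_i/\|\phi_i\|_a$, and let $B=\Phi\Phi^T$. Then $P=BA$, and $\|I-P\|_a\le\varepsilon$ is equivalent to

$$(5)\qquad (1-\varepsilon)A^{-1}\le\Phi\Phi^T\le(1+\varepsilon)A^{-1}.$$

From now on, $C$ and $c$ denote positive absolute constants.

## 3. Some properties of discrete Green's functions and description of the coarsening procedure

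In this section a network is a connected simple graph with conductances $c_e>0$. It has at most $n$ vertices and at most $n$ edges, where $n\ge2$. Its energy and Laplacian are

$$\mathcal E(u)=\sum_{e=\{x,y\}}c_e(u(x)-u(y))^2,\qquad Lu(x)=\sum_yc_{xy}(u(x)-u(y)).$$

Let $F$ be a nonempty set of vertices, on which all functions are required to vanish. For $y\notin F$, the Green's function $G(\cdot,y)=G_F(\cdot,y)$ solves $LG(\cdot,y)=\delta_y$ outside $F$. It is positive exactly on the component of $y$ in the complement of $F$. We put

$$\psi_y=\frac{G(\cdot,y)}{G(y,y)},\qquad \rho(x,y)=\rho_F(x,y)=\frac{G(x,y)}{\sqrt{G(x,x)G(y,y)}}=\sqrt{\psi_x(y)\psi_y(x)},$$

and $\rho(x,y)=0$ if $x$ or $y$ lies in $F$. Note that $\mathcal E(\psi_y)=1/G(y,y)$.

A function $f$ is superharmonic if $Lf\ge0$ outside $F$. The maximum principle shows that $0\le\psi_y\le1$, that $G$, $\psi_y$ and $\rho$ decrease when $F$ is enlarged, and that

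$$(6)\qquad f\ge f(y)\psi_y\quad\text{for every superharmonic } f .$$

If $G(x,y)>0$ and $v\notin F$, one step of Gaussian elimination gives

$$(7)\qquad G_{F\cup\{v\}}(x,y)=(1-\mu_{xy}(v))\,G(x,y),\qquad \mu_{xy}(v)=\frac{G(x,v)G(v,y)}{G(v,v)G(x,y)}\in[0,1].$$

We look for a vertex $v$ at which $\mu_{xy}(v)$ is large for many pairs $(x,y)$.

In order to use the chain rule, we regard each edge as a copy of $[0,1]$ and extend $G(\cdot,y)$ and $\psi_y$ linearly. Products and quotients are formed after this extension. A prime denotes the derivative along an edge, and an integral without limits means

$$\int\varphi=\sum_ec_e\int_0^1\varphi|_e\,dt .$$

We define

$$w_{xy}=\frac{G(\cdot,x)\,G(\cdot,y)}{G(x,y)},\qquad U_v=\{\bar v:\ \rho(v,\bar v)\ge1/2\}.$$

Thus $w_{xy}(v)=\mu_{xy}(v)G(v,v)$.

**Lemma 1.** *Let $G(x,y)>0$ and $d=-2\log\rho(x,y)$. There is a probability measure $\nu_{xy}$ on the simple paths from $x$ to $y$ which avoid $F$, with the following properties. If $\nu_{xy}(e)$ is the probability that the path uses the edge $e$, then*

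$$(8)\qquad \sum_{e:\ \nu_{xy}(e)>0}\frac{\nu_{xy}(e)^2}{c_e}\int_0^1\frac{dt}{w_{xy}}=d,\qquad \int\big((\sqrt{w_{xy}})'\big)^2=1+\frac d4 .$$

*Moreover, for every $v\notin F$,*

$$(9)\qquad \nu_{xy}\{\gamma:\ \gamma\text{ meets }U_v\}\le272\,\mu_{xy}(v).$$

*Proof.* Write $f=G(\cdot,x)$, $g=G(\cdot,y)$ and $w=w_{xy}$. Let $Y$ be the component of $x$ in the complement of $F$. Only edges with an end in $Y$ need to be considered. On an edge $e$ oriented from $v_1$ to $v_2$, define

$$(10)\qquad \theta(e)=c_e\,\frac{f(v_1)g(v_2)-g(v_1)f(v_2)}{G(x,y)}=c_e\,w\Big(\frac{g'}g-\frac{f'}f\Big).$$

The second equality holds at all interior points of $e$. This flow vanishes on the edges which touch $F$. Its divergence is $(gLf-fLg)/G(x,y)=\delta_x-\delta_y$. It has no cycles, since it runs in the direction of increasing $g/f$.

Hence $\theta$ is a convex combination of simple paths from $x$ to $y$. This defines $\nu_{xy}$, with $\nu_{xy}(e)=|\theta(e)|$. If $x=y$, the path is a single vertex.

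By (10), the first sum in (8) equals

$$\sum_e\theta(e)\int_0^1\Big(\log\frac gf\Big)'dt=\log\frac{g(y)f(x)}{f(y)g(x)}=d .$$

It also equals $\int w\,(g'/g-f'/f)^2$. Since $\int f'g'=G(x,y)$, we obtain

$$\int\big((\sqrt w)'\big)^2=\frac14\int w\Big(\frac{g'}g-\frac{f'}f\Big)^2+\frac{\int f'g'}{G(x,y)}=\frac d4+1 .$$

We turn to (9). If $v\notin Y$, then $U_v$ does not meet $Y$ and there is nothing to prove. Let $v\in Y$ and $\psi=\psi_v$. On an edge from $Y$ to $F$ the quotient $\psi/f$ is constant, so $\psi^2/f$ vanishes at the end in $F$. Therefore $\int f'(\psi^2/f)'=\psi(x)^2/f(x)\ge0$, which means that $\int\psi^2(f'/f)^2\le2\int\psi\psi'f'/f$. The Cauchy–Schwarz inequality, and the same argument for $g$, give

$$(11)\qquad \int\psi^2(f'/f)^2\le4\mathcal E(\psi),\qquad\int\psi^2(g'/g)^2\le4\mathcal E(\psi).$$

Consider the function

$$\chi=\frac{w(v)\psi^2}{w}=\frac{f(v)\psi}{f}\cdot\frac{g(v)\psi}{g}.$$

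By (6), each factor on the right is at least $\psi_{\bar v}(v)\psi_v(\bar v)=\rho(v,\bar v)^2$ at a vertex $\bar v\in Y$. Hence $\chi\ge1/16$ on $U_v$. At the starting point, $\chi(x)=\mu_{xy}(v)\rho(x,v)^2\le\mu_{xy}(v)$.

By (10) and (11), the expected total variation of $\chi$ along the path is at most

$$w(v)\int\Big[2|\psi'|\,\psi\Big(\frac{|f'|}f+\frac{|g'|}g\Big)+\psi^2\Big(\frac{f'^2}{f^2}+\frac{g'^2}{g^2}\Big)\Big]\le16\,w(v)\mathcal E(\psi)=16\,\mu_{xy}(v).$$

The expected maximum of $\chi$ on the path is thus at most $17\mu_{xy}(v)$. Markov's inequality gives (9). $\square$

For a probability measure $\nu$ on paths, let $I(\nu)$ be the probability that two independent paths have a common vertex. The next lemma holds in every network, planar or not. Its idea is that a current which starts at a meeting point can be spread over more and more paths by repeatedly changing from one path to another.

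**Lemma 2.** *Let $D\ge1$, and let $\mathcal P$ be a nonempty set of pairs $(x,y)$ with $-2\log\rho(x,y)\le D$. Let $\nu$ and $\bar\mu$ be the averages of $\nu_{xy}$ and $\mu_{xy}$ over $\mathcal P$, and let $\mu_*=\max_{v\notin F}\bar\mu(v)$. Then*

$$I(\nu)\le C\,D\,(\log n)^2\,\mu_* .$$

*Proof.* Let $H^2$ be the average of the functions $w_{xy}$, so that $H(v)^2=\bar\mu(v)G(v,v)$. Sums over edges will run over those with $\nu(e)>0$. By (8) and the Cauchy–Schwarz inequality,

$$(12)\qquad \sum_e\frac{\nu(e)^2}{c_e}\int_0^1\frac{dt}{H^2}\le D,\qquad \int H'^2\le1+\frac D4 .$$

We put

$$t_i=2^i\mu_*/n,\qquad J=\lceil\log_2(544n)\rceil,$$

so that $544\mu_*\le t_J\le1088\mu_*$.

*Step 1: cutting the paths.* Discard every path which uses an edge with $\nu(e)<t_0$ or a vertex with $\bar\mu(v)<t_0$. Since $v\in U_v$, (9) shows that the discarded mass is at most $273\mu_*$. The pairs which contain a discarded path contribute at most $546\mu_*$ to $I(\nu)$. The numbers $\nu(e)$ keep their original meaning.

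Give each edge the length $\ell(e)=\int_0^1|(\log_2H)'|\,dt$. By (12) and the Cauchy–Schwarz inequality, $\sum_e\nu(e)\ell(e)\le2D$. We divide the vertices of each path $\gamma$ greedily into consecutive subpaths of length at most one, called *pieces*. There are at most $1+\ell(\gamma)$ of them. If each piece is given the mass of its path, the total mass of the pieces is at most $3D$. On a piece, including the interiors of its edges, $H$ varies by at most a factor two.

*Step 2: sorting and pruning the pairs.* For each ordered pair $z=(\gamma,\tilde\gamma)$ of remaining paths which meet, choose one common vertex $v(z)$. We make the same choice for $(\tilde\gamma,\gamma)$. The pair has class $(p,q)$ if $v=v(z)$ satisfies

$$2^p\le H(v)<2^{p+1},\qquad 2^q\le G(v,v)<2^{q+1}.$$

Since $\mu_*/n\le\bar\mu(v)\le\mu_*$, a class can occur only if

$$(13)\qquad \frac{4^p}{2\mu_*}<2^q<\frac{4^{p+1}n}{\mu_*}.$$

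Fix a class. The *partners* of a piece of $\gamma$ are the paths $\tilde\gamma$ for which $(\gamma,\tilde\gamma)$ is in the class and $v(\gamma,\tilde\gamma)$ lies on the piece. As long as the partners of some piece have positive mass less than $t_J$, we delete the corresponding pairs and their reverses.

Each piece is treated at most once in a class, at a cost of at most $2t_J$ times its mass. A piece meets at most two values of $p$. By (13) it therefore has partners in at most $2(\log_2n+4)$ classes. The total $\nu\otimes\nu$ mass of the deleted pairs is thus at most $CD\mu_*\log n$.

*Step 3: spreading a current.* Let $Z$ be the set of remaining pairs of class $(p,q)$. It is symmetric. We write $dz$ for the restriction of $\nu\otimes\nu$ to $Z$, and $|Z|$ for its mass.

Let $E_p$ be the set of edges on which $2^{p-1}\le H<2^{p+2}$ throughout. It contains the edges of every piece which has partners. Let $D_p$ be the contribution of $E_p$ to the first sum in (12). Each edge lies in at most three of the sets $E_p$, so

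$$(14)\qquad \sum_{e\in E_p}\frac{\nu(e)^2}{c_e}\le4^{p+2}D_p,\qquad\sum_pD_p\le3D .$$

Replace each path $\gamma$ by an interval of copies, of length $\nu(\gamma)$, so that masses can be divided freely. Order the partners of each piece by the position of the meeting vertex on the piece. Their mass is zero or at least $t_J$. For each $i=1,\dots,J$ we can therefore divide them into consecutive *$i$-blocks*, each of mass between $t_i$ and $2t_i$.

Starting from $z=(\gamma_0,\gamma_1)\in Z$, we define random paths $\gamma_2,\dots,\gamma_{J+1}$. The path $\gamma_{i-1}$ is a partner of exactly one piece of $\gamma_i$, and it lies in one $i$-block of that piece. We draw $\gamma_{i+1}$ from this block, with probability proportional to $\nu$. This construction has two properties.

(a) Given the earlier paths, the law of $\gamma_{i+1}$ is at most $\nu/t_i$.

(b) The transition from $(\gamma_{i-1},\gamma_i)$ to $(\gamma_i,\gamma_{i+1})$ preserves $dz$. Indeed, it resamples one coordinate within its block and then exchanges the coordinates.

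Put $v_i=v(\gamma_i,\gamma_{i+1})$. The vertices $v_{i-1}$ and $v_i$ lie on one piece of $\gamma_i$. Let $\pi_i(z,e)$ be the probability, given $z$, that the edge $e$ lies between them on that piece. It vanishes unless $e\in E_p$.

We have $\pi_i(z,e)\le\nu(e)/t_{i-1}$. For $i\ge2$ this follows from (a), and for $i=1$ from the fact that $\nu(e)\ge t_0$ on the remaining paths. Furthermore, a path through $e$ has at most one $i$-block with meeting vertices on both sides of $e$. Hence (b) gives $\int_Z\pi_i(z,e)\,dz\le2t_i\,\nu(e)$. Multiplying the two bounds, we obtain

$$(15)\qquad \int_Z\pi_i(z,e)^2\,dz\le4\,\nu(e)^2 .$$

Now fix $z$ and let $\psi=\psi_{v_0}$, so that $\psi(v_0)=1$ and $\mathcal E(\psi)\le2^{-q}$. The vertex $v_J$ lies on $\gamma_{J+1}$. By (a) and (9), it belongs to $U_{v_0}$ with probability at most $272\mu_*/t_J\le1/2$. If it does not, then

$$\psi(v_J)=\rho(v_0,v_J)\sqrt{G(v_J,v_J)/G(v_0,v_0)}\le1/\sqrt2 .$$

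Since $\psi\le1$ everywhere, the expectation of $\psi(v_0)-\psi(v_J)$ is at least $1/7$. Adding the increments of $\psi$ along the route, we find

$$\frac17\le\sum_{i=1}^J\sum_e\pi_i(z,e)\,|\psi'(e)|\le2^{-q/2}\sum_{i=1}^J\Big(\sum_e\frac{\pi_i(z,e)^2}{c_e}\Big)^{1/2}.$$

We square this inequality, integrate over $Z$, and use (15) and (14). The result is

$$|Z|\le196\,J^2\,2^{-q}\,4^{p+2}D_p .$$

For fixed $p$, (13) shows that the sum of $2^{-q}$ over the classes which occur is at most $4\mu_*4^{-p}$. By (14), the sum of $|Z|$ over all classes is at most $CJ^2D\mu_*$. Together with Steps 1 and 2, this proves the lemma. $\square$

Planarity enters only through the next lemma. It is the crossing inequality of Ajtai, Chvátal, Newborn and Szemerédi [1] and of Leighton, in a form for random paths similar to that of Biswal, Lee and Rao [3]. We use the Hanani–Tutte theorem [20]: *a graph is planar if it has a drawing in the plane in which any two edges without a common end cross an even number of times.*

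**Lemma 3.** *Let the network be planar. Let $X$ and $S$ be sets of vertices, let $\mathcal P\subset X\times S$ be nonempty, and put $m=|\mathcal P|/(|X||S|)$. For each $(x,y)\in\mathcal P$, let a probability measure on the paths from $x$ to $y$ be given, and let $\nu$ be the average of these measures. Then $I(\nu)\ge m/81$.*

*Proof.* Let $s=\lceil8/m\rceil\le9/m$. Draw $x_1,\dots,x_s\in X$ and $y_1,\dots,y_s\in S$ uniformly and independently. Form a bipartite graph on the $2s$ indices, with an edge $(i,j)$ whenever $(x_i,y_j)\in\mathcal P$. For each edge, draw a path from $x_i$ to $y_j$ independently.

The expected number of edges is $s^2m$. The expected number of pairs of edges which have no common index, and whose paths meet, is at most $s^4m^2I(\nu)/2$. Delete one edge from each such pair.

After a small perturbation, the remaining paths form a drawing in which edges without a common end are disjoint. The remaining graph is therefore planar. Since it is bipartite, it has at most $4s$ edges. Thus

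$$s^2m\le4s+s^4m^2I(\nu)/2 .$$

As $4s\le s^2m/2$, we get $I(\nu)\ge1/(s^2m)\ge m/81$. $\square$

We can now describe the coarsening procedure. Its input consists of a planar network, the set $F$, a set $S$ of vertices, and numbers $0<\delta\le1/2$ and $Q\ge1$.

**Algorithm 2 (coarsening).**

(1) *Choose a spanning tree of maximal total conductance, and root it. As long as some vertex has more than $Q$ members of $S$ in its remaining subtree, mark a lowest such vertex and set its subtree aside. Add the marked vertices to $F$.*

(2) *Call $(x,y)$ live if $y\in S$, the tree path from $x$ to $y$ contains a marked vertex, and $\rho_F(x,y)\ge\delta$ for the current $F$. Let $X$ be the set of all $x$ for which more than $Q$ pairs $(x,y)$ are live. If $X$ is empty, stop.*

(3) *As long as the set $\mathcal P$ of live pairs in $X\times S$ has more than $Q|X|/2$ members, add to $F$ a vertex $v$ which maximizes $\sum_{\mathcal P}\mu_{xy}(v)$. Then return to* (2).

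**Lemma 4.** *Algorithm 2 adds at most $C(\log n)^3\log^2(n/\delta)\,|S|/Q$ vertices to $F$. When it stops, each vertex $x$ satisfies $\rho_F(x,y)\ge\delta$ for at most $2Q$ vertices $y\in S$.*

*Proof.* Step (1) marks at most $|S|/Q$ vertices. Each component of the tree without these vertices contains at most $Q$ members of $S$. The second assertion follows from this fact and the stopping rule.

We next show that $G(x,y)$ has only a polynomial range while $(x,y)$ is live. Let $\lambda$ be the least conductance on the tree path from $x$ to $y$. This path connects $x$ to $F$, and hence $G(x,y)\le G(x,x)\le n/\lambda$.

Removing an edge of conductance $\lambda$ from this path splits the tree into two parts. By the maximality of the tree, all edges of the network between these parts have conductance at most $\lambda$. The unit flow (10) passes through these edges, so that

$$1\le n\lambda\,G(x,x)G(y,y)/G(x,y).$$

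This means that $\rho(x,y)^2\le n\lambda\,G(x,y)$. For a live pair we therefore have

$$\frac{\delta^2}{n\lambda}\le G(x,y)\le\frac n\lambda .$$

Put $D=1+2\log(n/\delta)$. A pair which has ceased to be live never becomes live again. Consider all insertions in step (3) just before which $(x,y)$ is live. The pair is still live after each of them except possibly the last. By (7), the inserted vertices satisfy

$$(16)\qquad \sum_v\mu_{xy}(v)\le\log(n^2/\delta^2)+1=D,$$

where each term is computed at the time of the insertion.

Consider one execution of step (3). The density $m=|\mathcal P|/(|X||S|)$ does not increase, and it exceeds $\eta=Q/(2|S|)$ before each insertion. By Lemmas 2 and 3, the inserted vertex satisfies

$$\sum_{\mathcal P}\mu_{xy}(v)=|\mathcal P|\,\mu_*\ge|X||S|\,m^2/\Lambda,\qquad \Lambda=CD(\log n)^2 .$$

The insertions with $M/2<m\le M$ involve at most $M|X||S|$ pairs in all. By (16), there are at most $4\Lambda D/M$ such insertions. Summing over $M=2\eta,4\eta,\dots$, we find at most $8\Lambda D|S|/Q$ insertions.

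When step (3) ends, fewer than half of the members of $X$ have more than $Q$ live pairs. Hence step (3) is executed at most $1+\log_2n$ times, and the first assertion follows. $\square$

## 4. The main result and some variants

**Theorem 1.** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. There are a numbering $v_1,v_2,\dots$ of the free nodes and a basis $\{\phi_i\}$ of $V^h$ with $\phi_i(v_j)=0$ for $j<i$. The basis has $k\le1+\log_2N$ levels and a covering constant*

$$N_c\le C\,\sigma r^2\,\log^3N\,\log^2(N/\varepsilon),$$

*and it satisfies*

$$\|I-P\|_a\le\varepsilon,\qquad\Big\|\prod_i(I-P_i)\Big\|_a\le\varepsilon .$$

*The product may be taken in any order, and $C$ is an absolute constant. The basis can be computed from $A$ and the numbers $\alpha_K$ in $O(N^4)$ arithmetic operations.*

Let us compare this with the results of [5]. There the basis functions are the standard nodal functions, the covering constant is bounded, and the condition number depends on the contrast. Here the basis depends on the coefficient and the covering constant contains logarithms. In return, the bounds do not involve the contrast, the shape of $\Omega$, the set $\Gamma_D$, or the number and position of the refined subregions. Moreover, a single additive step or a single Gauss–Seidel sweep reaches the accuracy $\varepsilon$.

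We use two networks. The first is the incidence graph, in which the edges at $K$ have conductance $\alpha_K$. It is planar, and we can take $n=8N$. Minimizing its energy over the values at the elements gives

$$b(u,u)=\sum_K\alpha_K[u]_K^2=\sum_{\{x,y\}}c_{xy}(u(x)-u(y))^2,\qquad c_{xy}=\sum_{K:\ x,y\in\mathcal N_K}\frac{\alpha_K}{|\mathcal N_K|}.$$

This is the energy of the second network, whose vertices are the nodes. For $F\subset\mathcal N$ the two Green's functions agree at the nodes, and so $\rho_F$ has the same meaning in both. Assumption 1 and the Cauchy–Schwarz inequality for $a_K$ give

$$(17)\qquad b(u,u)\le a(u,u),\qquad |A_{xy}|\le\sigma r\,c_{xy}\quad(x\ne y).$$

The matrix $A$ need not satisfy a maximum principle. The following lemma transfers decay from $b$ to $a$ by the exponential weights of Combes and Thomas [7]. We build the weight from two superharmonic functions.

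**Lemma 5.** *Let $\mathcal D\subset F\subset\mathcal N$, $v\in\mathcal N\setminus F$, $0<\delta\le 1/2$ and $\omega=\{x\in\mathcal N:\rho_F(x,v)\ge\delta\}$. Let $g$ vanish on $F$ and satisfy $a(g,u)=u(v)$ for all $u$ which vanish on $F$. Let $\phi$ be the Galerkin projection of $g$ onto the functions supported in $\omega$. Then*

$$\|g-\phi\|_a\le2\,(N\delta^2)^{s/2}\,\|g\|_a,\qquad s=(2\sigma r)^{-1/2}.$$

*Proof.* We work in the second network. Let $Y$ be the component of $v$ in $\mathcal N\setminus F$. By (17), $g$ is supported in $Y$, and we restrict all vectors and matrices to $Y$. Let $X=Y\setminus\omega$. If $X$ is empty, then $\phi=g$. Otherwise put

$$f_0=\psi_v,\qquad f_1=\min\Big(f_0,\ \sum_{x\in X}f_0(x)\psi_x\Big).$$

Both functions are superharmonic and positive on $Y$. They agree on $X$. Furthermore, $f_0(v)=1$ and

$$f_1(v)\le\sum_{x\in X}\rho_F(x,v)^2\le N\delta^2 .$$

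Let $\tau=\frac12\log(f_1/f_0)$, let $T$ be the diagonal matrix with entries $\exp\tau(x)$, and let $z=\sqrt{f_0f_1}$. Then

$$TLT^{-1}z=TLf_0\ge0,\qquad (TLT^{-1})^Tz=T^{-1}Lf_1\ge0 .$$

The symmetric part of $TLT^{-1}$ thus has nonpositive off-diagonal entries and maps the positive vector $z$ to a nonnegative vector. Scaled on both sides by $\operatorname{diag}(z)$, it is diagonally dominant, and hence it is positive semidefinite. Applying it to $|u|$, we get

$$2\sum_{\{x,y\}}c_{xy}\big(\cosh(\tau(x)-\tau(y))-1\big)\,|u(x)u(y)|\le b(|u|,|u|)\le b(u,u).$$

Since $s\le1$, we have $\cosh st-1\le s^2(\cosh t-1)$. By (17), every $u$ therefore satisfies

$$\begin{aligned}u^TT^sAT^{-s}u&=a(u,u)+2\sum_{\{x,y\}}A_{xy}\big(\cosh s(\tau(x)-\tau(y))-1\big)u(x)u(y)\\&\ge a(u,u)-\sigma rs^2\,b(u,u)\ \ge\ \tfrac12\,a(u,u).\end{aligned}$$

Take $u=T^sg$. The left side then equals $f_1(v)^{s/2}u(v)=f_1(v)^{s/2}a(g,u)$. Hence $\|u\|_a\le2(N\delta^2)^{s/2}\|g\|_a$. Since $\tau=0$ on $X$, the function $g-u$ is supported in $\omega$. Thus $\|g-\phi\|_a\le\|u\|_a$. $\square$

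*Proof of Theorem 1.* Define $\delta$ by $2(N\delta^2)^{s/2}=\varepsilon/N$. Then $\delta\le1/2$ and $\log(n/\delta)\le C\sqrt{\sigma r}\,\log(N/\varepsilon)$.

Let $S_0$ be the set of free nodes. Given $S_j$, we apply Algorithm 2 to the first network, with $S=S_j$ and starting from $F=\mathcal D$. Every element which the algorithm adds to $F$ is then replaced by its nodes. This does not increase $\rho_F$ at any pair of nodes, because an element whose nodes all lie in $F$ has no influence on the other vertices. Let $S_{j+1}$ be the set of free nodes obtained in this way.

By Lemma 4 we can fix $Q\le C\sigma r^2\log^3N\log^2(N/\varepsilon)$ so that $|S_{j+1}|\le|S_j|/2$ and

$$(18)\qquad \#\{y\in S_j:\ \rho_{\mathcal D\cup S_{j+1}}(x,y)\ge\delta\}\le2Q,\qquad\forall x\in\mathcal N .$$

Let $k$ be the first index for which $S_k$ is empty. Then $k\le1+\log_2N$.

The sets $S_j$ need not be nested. We give a free node the level $k-j$, where $j$ is the largest index for which it lies in $S_j$. We number the free nodes by increasing level and put

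$$F_i=\mathcal D\cup\{v_1,\dots,v_{i-1}\}.$$

Let $\omega_i$, $g_i$ and $\phi_i$ be given by Lemma 5 for $F=F_i$ and $v=v_i$. The set $\omega_i$ contains $v_i$ and is disjoint from $F_i$. The function $\phi_i$ solves the Dirichlet problem on $\omega_i$ with a unit load at $v_i$, as in the factorized approximate inverses of [12]. In particular $\phi_i(v_i)>0$, so the $\phi_i$ form a triangular basis.

If $v_i$ has level $k-j$, then $v_i\in S_j$ and $F_i\supset\mathcal D\cup S_{j+1}$. By (18) and the monotonicity of $\rho$, each node lies in at most $2Q$ of the sets $\omega_i$ of that level. We can thus take $N_c=2Q$.

For $i<j$ we have $a(g_i,g_j)=g_j(v_i)=0$. The $g_i$ are therefore an orthogonal basis of $V^h$. The projections $\hat P_i$ onto them satisfy $\sum_i\hat P_i=I$ and $\prod_i(I-\hat P_i)=0$.

By Lemma 5, the sine of the angle between $g_i$ and $\phi_i$ is at most $\varepsilon/N$. Hence $\|P_i-\hat P_i\|_a\le\varepsilon/N$. Summation gives the additive estimate. Replacing the factors of the product one at a time gives the multiplicative estimate, since all factors have norm at most one.

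Finally, all calls of Algorithm 2 together insert at most $N$ vertices. Each insertion costs $O(N^3)$ operations, even if the Green's function is computed anew. Each $\omega_i$ and each $\phi_i$ can be computed at the same cost. $\square$

We next consider local changes of the problem.

**Corollary 1.** *Let the basis of Theorem 1 be given, and let $Q_*=kN_c$.*

(1) *After $O(NQ_*)$ operations for the initial load, each change of the load at one node and each evaluation at one node costs $O(Q_*)$ operations. The values returned are those of a function $\tilde u$ with $\|u_h-\tilde u\|_a\le\varepsilon\|u_h\|_a$.*

(2) *Let $A$ be replaced by $A+\Delta\ge\vartheta A$, where $\vartheta\ge4\varepsilon$ and the symmetric matrix $\Delta$ involves only $t$ nodes. After $O(t^2Q_*+t^3)$ further operations, the new solution can be evaluated as in* (1), *with relative error at most $4\varepsilon/\vartheta$ in the new energy norm.*

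(3) *The $N$ vertices of any connected planar resistor network can be assigned vectors with $O(\log^4N\log^2(N/\varepsilon))$ nonzero entries each, whose squared distances equal the effective resistances up to a factor $1\pm\varepsilon$.*

*Proof.* For (1), let $\mathbf f$ be the load vector. We store $\Phi^T\mathbf f$ and put $\tilde u=\Phi\Phi^T\mathbf f$. Each operation uses one row of $\Phi$.

For (2), let $\tilde u=(B^{-1}+\Delta)^{-1}\mathbf f$. By (5), $\pm(B^{-1}-A)\le2\varepsilon A\le(2\varepsilon/\vartheta)(A+\Delta)$, which gives the error bound. We have $\tilde u=B(\mathbf f-\Delta\tilde u)$. Restricted to the $t$ nodes, this is a linear system of order $t$ with determinant $\det(I+B\Delta)>0$. Its matrix is formed from $t$ rows of $\Phi$. After solving it, we make the $t$ changes $-\Delta\tilde u$ of the load.

For (3), let $\mathcal D$ be a single vertex, which receives the zero vector. The other vertices receive the rows of $\Phi$, and the claim follows from (5). $\square$

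A local change of the coefficient modifies $A$ in the way considered in (2). So does a local refinement, once the new unknowns have been eliminated.

## 5. A counterexample in three dimensions

In space, many conductors can pass each other without touching. We use this to store an arbitrary matrix in the Green's function.

**Theorem 2.** *For arbitrarily large $N$ there is a Dirichlet problem on a cube, discretized by linear elements on a uniform mesh with $N$ unknowns and with a scalar coefficient between $1$ and $N^5$, which has the following property. Every matrix $\Phi$, with any number of columns, which satisfies* (5) *for $\varepsilon=1/N$ has a row with at least $cN^{1/3}/\log N$ nonzero entries.*

*Proof.* Let $m$ be large, $R=2m+3$ and $\Omega=(0,R)^3$. Divide each unit cube into six tetrahedra in the standard way, so that $N=(R-1)^3$. For $1\le i,j\le m$, define the disjoint bars

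$$X_i=[1,R-1]\times[2i,2i+1]\times[1,2],\qquad Y_j=[2j,2j+1]\times[1,R-1]\times[3,4].$$

The cube $K_{ij}=[2j,2j+1]\times[2i,2i+1]\times[2,3]$ has its lower face on $X_i$ and its upper face on $Y_j$.

Let $M$ be an $m\times m$ matrix of zeros and ones. We take the coefficient to be $R^{13}$ on the bars, $R^4$ on the cubes $K_{ij}$ with $M_{ij}=1$, and $1$ elsewhere. Choose one node in each bar, and let $S$ be the Schur complement of $A$ onto these $2m$ nodes.

Let $\zeta=(\xi,\eta)$ be a vector of values at these nodes, with $|\zeta|_\infty\le1$. We claim that

$$(19)\qquad \zeta^TS\zeta=R^4\sum_{i,j}M_{ij}(\xi_i-\eta_j)^2+O(R^3).$$

For the upper bound, extend $\zeta$ by a constant on each bar and by zero at the other nodes. In particular, the minimizing extension has energy $O(R^6)$. Its Dirichlet integral over a bar is then $O(R^{-7})$, so it varies by $O(R^{-3})$ along the bar. Its Dirichlet integral over $K_{ij}$ is therefore $(\xi_i-\eta_j)^2+O(R^{-3})$, and the lower bound follows.

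By (19) and polarization, the entry of $S$ which couples $X_i$ and $Y_j$ is $-R^4M_{ij}+O(R^3)$. By (19) and Friedrichs' inequality, $cR^{-2}I\le S\le CR^6I$.

Suppose that, for some integer $1\le Q\le m$, every $M$ admits a matrix $\Phi$ which satisfies (5) and has at most $Q$ nonzero entries in each row. Let $\Psi$ consist of the rows of $\Phi$ at the chosen nodes. After deleting or adding zero columns, it is a $2m\times2mQ$ matrix. Since $S^{-1}$ is a principal submatrix of $A^{-1}$, (5) gives

$$\|\Psi\|\le CR,\qquad\|(\Psi\Psi^T)^{-1}-S\|\le CR^3 .$$

Round the entries of $\Psi$ to the nearest multiples of $R^{-14}$. This changes $\Psi\Psi^T$ by $O(R^{-12})$ in norm, and hence its inverse by $O(1)$. For large $R$, the rounded matrix therefore determines $M$.

There are at most $R^{CmQ}$ possible rounded matrices, while there are $2^{m^2}$ matrices $M$. Hence $Q\ge cm/\log R$, and the theorem follows. $\square$

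We close with the limits of Theorem 1. The cost $O(N^4)$ of the set-up is far above the size of the basis, and we do not know whether the coarse nodes can be found in nearly linear time. We also do not know whether the basis can be maintained cheaply through a long sequence of changes of the coefficient. Hanging nodes and unbounded anisotropy can violate Assumption 1, so a composite mesh should first be made conforming, for example by bisection. Finally, we have not tried to minimize the power of $\log N$ in (4).
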